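# Invariant Functions and the Fundamental Theorem of Markov Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diaconis and Sturmfels showed that a set of moves preserves and connects every fiber of an integer linear statistic on finitely many cells exactly when the corresponding binomials generate the toric ideal. We give a short, self-contained proof by comparing the linear maps that vanish on the two ideals. It needs no term order, no rewriting of polynomials, and no preliminary proof that the toric ideal is binomial. It holds over every nonzero commutative ring.

**1. Introduction.** A small example from Diaconis and Sturmfels (1998) shows the idea. Consider $2\times 3$ contingency tables, and allow only the moves that add or subtract the pattern $\begin{smallmatrix}+&-\\-&+\end{smallmatrix}$ in two adjacent columns. The tables

$$g=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\qquad g'=\begin{pmatrix}0&0&1\\1&0&0\end{pmatrix}$$

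have the same margins. Every move takes a count from the middle column, so a walk started at $g$ is stuck. Thus the indicator function of $g$ is unchanged by the moves, although it is not a function of the margins.

This function can also be read as a linear form on polynomials: it extracts the coefficient of $x_{11}x_{23}$. The form vanishes on every multiple of the adjacent minors $x_{11}x_{22}-x_{12}x_{21}$ and $x_{12}x_{23}-x_{13}x_{22}$. It takes the value $1$ on the third minor $x_{11}x_{23}-x_{13}x_{21}$. So one function shows both that the moves fail to connect and that their binomials fail to generate. Reading every function in these two ways proves the general theorem.

Let $\mathcal X$ be a finite set and $T:\mathcal X\to\mathbb Z^d$ any map. For $f:\mathcal X\to\mathbb Z$ put $T(f)=\sum_x f(x)T(x)$. A *table* is a function $g:\mathcal X\to\mathbb N$. A set $F$ of functions $\mathcal X\to\mathbb Z$, called *moves*, is a *Markov basis* if it satisfies two conditions:

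(a) $T(f)=0$ for every $f\in F$.

(b) If $g,g'$ are tables with $T(g)=T(g')$, then there are $A\ge 0$, moves $f_1,\dots,f_A\in F$ and signs $\epsilon_1,\dots,\epsilon_A$ such that

$$g'=g+\sum_{j=1}^{A}\epsilon_jf_j\qquad\text{and}\qquad g+\sum_{j=1}^{\alpha}\epsilon_jf_j\ge0\quad\text{for }1\le\alpha\le A.$$

The main theorem of Diaconis and Sturmfels states that a finite set $F$ is a Markov basis if and only if its binomials generate the toric ideal of $T$ over a field. This is Theorem 3.2 of their preprint, whose numbering we follow, and Theorem 3.1 of the journal version.

Section 2 restates (b) in terms of a graph and reviews earlier proofs. Section 3A contains the whole proof. Section 3B recovers some standard facts as consequences, and Section 3C says what has been saved.

**2. Fibers and walks.**

**A. Two partitions of the tables.** The *fibers* are the non-empty sets $\{g: T(g)=t\}$ of tables, for $t\in\mathbb Z^d$. They need not be finite. Next, join two tables by an edge when their difference lies in $\pm F$. The connected components of this graph will be called *components*. Condition (b) says that each fiber lies within one component.

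Write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$. The edges are exactly the pairs

$$\{h+f^+,\ h+f^-\},\qquad h\text{ a table},\quad f\in F. \tag{2.1}$$

Indeed, each such pair has difference $f$. Conversely, if $g-g'=f$, then $h=\min(g,g')$ gives $g=h+f^+$ and $g'=h+f^-$.

**B. Literature review.** Diaconis and Sturmfels first prove that the toric ideal is generated by binomials, using a term order and a minimal counterexample (their Lemma 3.1). One induction then turns walks into polynomial identities. A second turns identities into walks, after arranging that the identity has no scalar coefficients. Textbook accounts are in Sturmfels (1996, Chapters 4 and 5) and Drton, Sturmfels and Sullivant (2009, Theorem 1.3.6).

The shortest earlier route known to us assembles the theorem from three facts.

(I) The toric ideal is spanned by differences of monomials from a common fiber. One sorts the terms of a polynomial by fiber, notes that the coefficients in each group sum to zero, and rewrites each group against a base monomial.

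(II) If two tables lie in one component, the difference of their monomials lies in the ideal of the moves. One telescopes along a path.

(III) The converse of (II) holds. One maps to the algebra of the quotient monoid whose elements are the components, or just sums coefficients over a component.

Kahle, Rauh and Sullivant (2014, Proposition 1.1 and Theorem 2.2) derive the theorem from these statements, which they quote. For (I), see also Miller and Sturmfels (2005, Chapter 7). Facts (II) and (III) appear in Mayr and Meyer (1982) and in Diaconis, Eisenbud and Sturmfels (1998). The underlying correspondence between monoid congruences and binomial ideals is in Herzog (1970) and Gilmer (1984); Kahle and Miller (2014) give a modern treatment.

The closest precedent for our dual viewpoint is Dickenstein, Matusevich and Miller (2010). They match the power series solutions of certain binomial differential equations with the components of the graph of moves. In characteristic zero, and up to factorials, this is the idea of Lemma 3.1(i) below. Describing a quotient by the maps out of it is also standard. What we contribute is the arrangement of the proof, which we have not seen in print.

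**3. Algebra.**

**A. The theorem and its proof.** Let $K$ be a field or, more generally, a commutative ring with $1\neq0$. "Linear" means $K$-linear. Let $K[\mathcal X]$ be the polynomial ring with one variable for each $x\in\mathcal X$. It has a basis of monomials $\mathcal X^g=\prod_x x^{g(x)}$, one for each table $g$. Define a homomorphism of $K$-algebras by

$$\varphi:K[\mathcal X]\to K[y_1^{\pm1},\dots,y_d^{\pm1}],\qquad \varphi(\mathcal X^g)=y^{T(g)}.$$

The two ideals to be compared are the *toric ideal* and the *ideal of the moves*,

$$\mathcal I_T=\ker\varphi,\qquad \mathcal J_F=\langle\,\mathcal X^{f^+}-\mathcal X^{f^-}: f\in F\,\rangle .$$

Let $V$ be any $K$-module. Since the monomials form a basis, linear maps $\lambda:K[\mathcal X]\to V$ correspond bijectively to $V$-valued functions $u$ on tables, by $u(g)=\lambda(\mathcal X^g)$.

LEMMA 3.1. Under this correspondence:

(i) $\lambda$ vanishes on $\mathcal J_F$ if and only if $u$ is constant on each component;

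(ii) $\lambda$ vanishes on $\mathcal I_T$ if and only if $u$ is constant on each fiber.

PROOF: (i) The ideal $\mathcal J_F$ is spanned by the monomial multiples $\mathcal X^{h+f^+}-\mathcal X^{h+f^-}$ of its generators. By (2.1), $\lambda$ vanishes on all of these exactly when $u$ agrees at the two ends of every edge, that is, when $u$ is constant on components.

(ii) If $T(g)=T(g')$, then $\mathcal X^g-\mathcal X^{g'}\in\mathcal I_T$, so a map vanishing on $\mathcal I_T$ has $u(g)=u(g')$. Conversely, if $u$ is constant on fibers, write $u(g)=v(T(g))$ with $v:\mathbb Z^d\to V$. Then $\lambda=\mu\circ\varphi$, where $\mu$ is the linear map $y^t\mapsto v(t)$. Hence $\lambda$ vanishes on $\ker\varphi$. □

THEOREM 3.2. Let $\mathcal X$ be finite, $T:\mathcal X\to\mathbb Z^d$ any map, $F$ any set of moves, and $K$ any nonzero commutative ring. Then (a) holds if and only if $\mathcal J_F\subseteq\mathcal I_T$, and (b) holds if and only if $\mathcal I_T\subseteq\mathcal J_F$. In particular, $F$ is a Markov basis if and only if $\{\mathcal X^{f^+}-\mathcal X^{f^-}:f\in F\}$ generates $\mathcal I_T$.

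PROOF: The image $y^{T(f^+)}-y^{T(f^-)}$ of a generator of $\mathcal J_F$ is zero exactly when $T(f)=0$. This settles (a). For (b), let maps and functions take values in arbitrary $K$-modules. Then

$$\begin{aligned}
\mathcal I_T\subseteq\mathcal J_F
&\iff\text{every linear map vanishing on }\mathcal J_F\text{ vanishes on }\mathcal I_T\\
&\iff\text{every function constant on components is constant on fibers}\\
&\iff\text{each fiber lies within one component.}
\end{aligned}$$

The middle equivalence is Lemma 3.1. In the first, $\Rightarrow$ is clear, and for $\Leftarrow$ take the quotient map $K[\mathcal X]\to K[\mathcal X]/\mathcal J_F$. In the last, $\Leftarrow$ is clear, and for $\Rightarrow$ take the $K$-valued indicator function of each component. □

EXAMPLE: Return to $2\times3$ tables and add the move in columns 1 and 3. Suppose $g\ne g'$ have the same margins. Then $g(1,j)>g'(1,j)$ and $g(1,k)<g'(1,k)$ for some columns $j,k$, and hence $g(2,k)>g'(2,k)$. So in $g$ we may shift one count from $(1,j)$ to $(1,k)$ and another from $(2,k)$ to $(2,j)$. This reduces the $\ell^1$ distance between the first rows by $2$, and repeating it leads to $g'$. Thus the three moves form a Markov basis, and the three minors generate $\mathcal I_T$ over every $K$.

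**B. Consequences.** The ingredients of the earlier proofs now follow at once.

COROLLARY 3.3. Under the hypotheses of Theorem 3.2:

(i) $\mathcal I_T$ is generated by the binomials $\mathcal X^{f^+}-\mathcal X^{f^-}$ with $T(f)=0$.

(ii) $\mathcal X^g-\mathcal X^{g'}\in\mathcal J_F$ if and only if $g$ and $g'$ lie in the same component.

(iii) Whether $\mathcal J_F=\mathcal I_T$ does not depend on $K$.

(iv) A finite Markov basis exists.

PROOF: (i) The set of all $f$ with $T(f)=0$ is a Markov basis, since it joins any two tables of a fiber in one step.

(ii) For "if", apply Lemma 3.1(i) to the quotient map by $\mathcal J_F$. For "only if", apply it to the indicator function of the component of $g$.

(iii) Conditions (a) and (b) do not involve $K$.

(iv) Take $K$ to be a field. By Hilbert's basis theorem, finitely many of the binomials in (i) generate $\mathcal I_T$. The corresponding moves form a Markov basis by Theorem 3.2. □

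**C. Comparison with earlier proofs.** The proof in Section 3A quotes no outside result. It uses only that a linear map may be prescribed freely on a basis, and that one may form a quotient module.

Relative to the original proof, the term order, the minimal counterexample and both inductions on polynomial identities disappear. So does the need to remove scalar coefficients from an identity. That step is automatic over $GF(2)$, but requires an argument over other fields.

Relative to the three-step route of Section 2B, the saving is smaller, since that route is already short. The sorting and rewriting in (I) are replaced by the identity $\lambda=\mu\circ\varphi$. The telescoping in (II) is replaced by the fact that a function which agrees across edges is constant on components. Of (III), only the indicator function remains. No element of either ideal is ever expressed in terms of binomials, and both directions come from one chain of equivalences. That chain also matches (b) with a single inclusion of ideals, without assuming (a).
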